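# Spectral Complexity Bounds for Complex-valued Neural Networks with Learned Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-valued neural networks (CVNNs) have no canonical activation function, and the activation is sometimes learned from the data. Their spectral generalization bound, however, assumes that it is fixed in advance. We show that the spectral complexity $R_{\mathcal A}$ still controls generalization when every neuron chooses its own Lipschitz map $\mathbb C\to\mathbb C$ after seeing the sample. For bounded inputs, i.i.d. or sequential, the error is $O(R_{\mathcal A}\sqrt{\ln n/n})$, independently of the input dimension and the hidden widths. In terms of the Frobenius norm of an i.i.d. data matrix $Z$, the complexity term is $O(R_{\mathcal A}\|Z\|_2\ln n/n)$. Both logarithmic factors are necessary. Complex neurons are the borderline case: no such bound holds for neurons of real dimension three or more, including quaternion neurons. As a by-product, we obtain the sharp dimension-free rate for the Wasserstein-1 distance maximized over planar projections.

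## 1 Introduction

CVNNs are used where data carry both an amplitude and a phase, as in audio, communications and imaging (Trabelsi et al., 2018). Choosing their activation function is a long-standing difficulty. An entire Lipschitz function is affine, so holomorphy suggests no candidate, and many non-holomorphic ones compete. Scardapane et al. (2018) therefore proposed that each neuron learn its own function on the complex plane.

Chen, He, Lei and Tao (2021) bounded the generalization error of a CVNN of width $W$ by a quantity whose main term has order

$$\frac{R_{\mathcal A}\,\|Z\|_2\sqrt{\ln(2W)}\,\ln n}{n}.\tag{1}$$

The activations enter (1) only through their Lipschitz constants, but the proof needs them to be fixed before the data are drawn. *Does the bound survive if all the activations are learned too?*

We prove that it does. Each neuron gains an infinite-dimensional parameter, yet (1) remains true up to an absolute constant, even with $W$ replaced by the output dimension. For this larger class the factor $\ln n$ is exactly right. For bounded inputs the right factor is $\sqrt{\ln n}$, and that bound also holds for arbitrary adapted sequences.

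Two exponents explain why the answer depends on the number system. Describing the weights of a neuron to accuracy $\epsilon$ takes about $\epsilon^{-2}$ bits. Describing a Lipschitz function of $k$ real variables takes about $\epsilon^{-k}$ bits. These agree precisely for complex neurons. The sharp logarithms require a finer argument, because an entropy integral adds up the worst case at every scale. We show that one network cannot be hard to describe at many scales at once.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the upper bounds and outlines their proof. Section 5 gives the lower bounds and an application. Complete proofs are in the appendices.

## 2 Motivation and Related Works

**Fixed activations.** Spectral complexity is due to Bartlett, Foster and Telgarsky (2017), whose layer-by-layer approximation and allocation of error among layers we reuse. Chen et al. (2021) extended their bound to CVNNs and stated a sequential version. Its proof bounds a sequential covering number by a classical one, a comparison that is false for general classes, so we do not rely on it. Shamir (2026) gave a width-free bound for real networks with fixed activations. It uses the weaker Frobenius constraint and has rate $n^{-1/4}$ up to logarithms.

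**Learned activations.** Zhang and Zhou (2024) analyze Kolmogorov–Arnold networks. Besides Lipschitz constants, their bounds involve basis coefficients, or ranks and kernel norms. Boedihardjo (2024) treats an arbitrary Lipschitz function of $s$ linear features. His dimension-free bound has order $n^{-1/2}$ for $s=1$, and $n^{-1/2}\ln n$ for $s=2$, which corresponds to one complex neuron. We improve the latter in Euclidean spaces. We know of no earlier spectral bound for deep CVNNs that is uniform over Lipschitz activations.

**Tools.** The rate $\sqrt{\ln n/n}$ for Lipschitz functions on a square is the theorem of Ajtai, Komlós and Tusnády (1984). Talagrand (1992) extended the upper bound to general measures. Summing entropy over scales is the idea of the ellipsoid theorem (Talagrand, 2014, Chapter 4). The new difficulty is that the distribution entering a neuron depends on all earlier layers and, for sequential data, is revealed gradually.

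We handle the activations with a change of variables due to Minty (1962). We handle the weights by combining online PCA in the spirit of Karnin and Liberty (2015) with the completion argument of Parrott (1978). Chaining with probability measures in place of covers follows Audibert and Bousquet (2007) and Block, Dagan and Rakhlin (2021). Sequential symmetrization follows Rakhlin, Sridharan and Tewari (2015).

## 3 Preliminaries

### 3.1 The Model Construction

Let $\mathrm{Lip}$ be the set of 1-Lipschitz maps $\sigma:\mathbb C\to\mathbb C$ with $\sigma(0)=0$. Fix input and output dimensions $d_Z,d_Y$. A *network* $\mathcal A$ consists of:

- a depth $L\ge1$ and widths $d_0=d_Z,d_1,\dots,d_L=d_Y$;
- nonzero matrices $A_i\in\mathbb C^{d_i\times d_{i-1}}$;
- numbers $\rho_i>0$ and an activation $\sigma_{ij}\in\rho_i\mathrm{Lip}$ for each neuron $j$ of layer $i$.

Writing $\sigma_i(v)=(\sigma_{ij}(v_j))_j$, the network computes

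$$F_{\mathcal A}(z)=\sigma_L(A_L\cdots\sigma_1(A_1z)).$$

A statement about every network is uniform over all these choices.

### 3.2 Complex-valued Activation Functions

The class $\mathrm{Lip}$ contains $\mathbb C$ReLU, the split hyperbolic tangent, modReLU with nonpositive bias, $\tanh(|z|)z/|z|$ and the modulus. We assume no further smoothness, parametrization or sharing between neurons. Discontinuous maps such as $z$ReLU are excluded.

Chen et al. also permit fixed activations that couple several neurons. For learned activations, Proposition 1 shows that coupling even two complex neurons destroys the bound.

### 3.3 Basic Notations and Definitions

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|_\sigma$ for the spectral norm, and $\|A^\top\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. The spectral complexity is

$$R_{\mathcal A}=\Big(\prod_{i=1}^L\rho_i\|A_i\|_\sigma\Big)\Big(\sum_{i=1}^Lr_i^{2/3}\Big)^{3/2},\qquad r_i=\frac{\|A_i^\top\|_{2,1}}{\|A_i\|_\sigma}\ge1.$$

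A network is *normalized* if $\rho_i=\|A_i\|_\sigma=1$ for all $i$.

The sample is $(z_t,y_t)\in\mathbb C^{d_Z}\times\mathbb C^{d_Y}$, $t\le n$. The matrices $Z$ and $F_{\mathcal A}(Z)$ have rows $z_t$ and $F_{\mathcal A}(z_t)$. The loss $l(v,y)\in[0,M]$ is Borel and 1-Lipschitz in $v$. The choice $\min\{\|v-y\|_2,M\}$ covers the loss of Chen et al. We measure the inputs by

$$\gamma(Z)=\int_0^\infty\sqrt{\#\{t:\|z_t\|_2>r\}}\,dr.$$

With the rows sorted by decreasing norm, $\gamma(Z)=\sum_t\|z_t\|_2(\sqrt t-\sqrt{t-1})$. Hence

$$\gamma(Z)\le\min\Big\{\sqrt n\,\max_t\|z_t\|_2,\ \ \|Z\|_2\sqrt{1+\ln n}\Big\}.\tag{2}$$

Put $\kappa=\sqrt{\ln(ed_Y)}$. For an array $X$ with $n$ rows, put $|X|_n=\|X\|_2/\sqrt n$. The letters $C,c$ denote positive absolute constants. A *geometric* integer takes the value $m\ge0$ with probability $2^{-m-1}$. Suprema over networks are measurable, since each architecture has a separable parameter space when activations are given the topology of locally uniform convergence.

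## 4 Main Theorems and Proof Sketch

### 4.1 Generalization Bound

Let $n\ge2$ and $0<\delta<1$.

**Theorem 1 (i.i.d. data).** *Fix $R>0$. With probability at least $1-\delta$ over an i.i.d. sample, every network with $R_{\mathcal A}\le R$ satisfies*

$$\mathbb E\,l(F_{\mathcal A}(z),y)-\frac1n\sum_{t=1}^nl(F_{\mathcal A}(z_t),y_t)\le\frac{C\kappa R\,\gamma(Z)\sqrt{\ln n}}{n}+3M\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

*In particular, the first term is at most $C\kappa R\|Z\|_2\ln n/n$.*

**Theorem 2 (sequential data).** *Let $(z_t,y_t)$ be adapted to a filtration $(\mathcal F_t)$, with $\|z_t\|_2\le B$ almost surely. Let $P_t$ be its conditional law given $\mathcal F_{t-1}$. With probability at least $1-\delta$, every network satisfies*

$$\frac1n\sum_{t=1}^n\Big(\int l(F_{\mathcal A}(z),y)\,dP_t-l(F_{\mathcal A}(z_t),y_t)\Big)\le C\kappa BR_{\mathcal A}\sqrt{\frac{\ln n}{n}}+CM\sqrt{\frac{\ln(2/\delta)}{n}}.$$

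Theorem 2 needs no mixing assumption and no prior bound on $R_{\mathcal A}$. The depth, widths, weights and activations may all be selected after the whole sequence is observed.

### 4.2 Proof Sketch

We replace covers by randomized procedures. An *online rule* has a random seed, whose law does not depend on the input. It is a Borel map from the seed and an array with $n$ rows to another array with $n$ rows. Output row $t$ depends only on the seed and the first $t$ input rows. The negative logarithm of the probability of landing near a target plays the role of metric entropy.

**Step I.** We describe a single neuron. If $X$ has $n$ rows and singular values $s_j(X)$, set

$$\mathcal E(X,\theta)=\sum_j\ln_+\frac{2s_j(X)}{\theta\sqrt n},\qquad \ln_+x=\ln\max\{1,x\}.$$

This is the usual volumetric expression for the entropy of the ellipsoid $\{Xa:\|a\|_2\le1\}$. The first lemma attains it, up to constants, without knowing $X$ in advance.

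**Lemma 1.** *For every dimension $d$ and every $\theta>0$ there is an online rule $X\mapsto\hat y\in\mathbb C^n$ such that, for all $X\in\mathbb C^{n\times d}$ and $\|a\|_2\le1$,*

$$\mathbb P\big(|\hat y-Xa|_n\le2\theta\big)\ge\tfrac12e^{-7\mathcal E(X,\theta)}.$$

The second lemma gives one distribution on activations that works for all input distributions simultaneously.

**Lemma 2.** *There is a countably supported probability measure $\nu$ on $\mathrm{Lip}$ with the following property. For every $\sigma\in\mathrm{Lip}$ and every finitely supported probability measure $\mu$ on the closed unit disc,*

$$\sum_{p\ge0}4^{-p}h_p(\sigma,\mu)\le C,\qquad h_p(\sigma,\mu)=-\ln\nu\{\tau:\|\tau-\sigma\|_{L^2(\mu)}\le2^{-p}\}.$$

**Step II.** We assemble the neurons. The usual covering argument bounds $\epsilon^2$ times the entropy at each scale $\epsilon$. We bound the sum of these quantities over all dyadic scales.

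**Lemma 3.** *There is an online rule $\Pi$ such that, for every normalized network and every $Z$ with rows of norm at most 1,*

$$\sum_{k\ge0}4^{-k}H_k\le C\kappa^2R_{\mathcal A}^2,\qquad H_k=-\ln\mathbb P\big(|\Pi(Z)-F_{\mathcal A}(Z)|_n\le2^{-k}\big).$$

**Step III.** We chain over about $\ln n$ scales. By Lemma 3 and Cauchy–Schwarz, this costs only $\sqrt{\ln n}$.

**Lemma 4.** *Let $n\ge1$ and let $(\mathcal G_t)$ be a filtration. Let $\xi_t$ be a uniform sign, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Let $(z_t,y_t)$ be $\mathcal G_{t-1}$-measurable, with $\|z_t\|_2\le B$. Let $g(v,y)\in[-M,M]$ be Borel and 1-Lipschitz in $v$. With probability at least $1-\delta$, every network satisfies*

$$\sum_{t=1}^n\xi_t\,g(F_{\mathcal A}(z_t),y_t)\le C_1\kappa BR_{\mathcal A}\sqrt{n\ln(2n)}+C_1M\sqrt{n\ln(2/\delta)},$$

*where $C_1$ is an absolute constant.*

Both theorems follow from Lemma 4 by symmetrization.

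## 5 Sharpness Results

### 5.1 Both Logarithms Are Necessary

One neuron suffices. Take $d_Z=d_Y=L=1$, $A_1=\rho_1=1$, $y=0$ and $l(v,y)=\min\{|v-y|,3\}$, so that $R_{\mathcal A}=1$. For an input distribution $\mathcal D$, let $\Gamma_n(\mathcal D)$ be the expected supremum, over $\sigma\in\mathrm{Lip}$, of the left side of Theorem 1.

**Theorem 3.** *For all sufficiently large $n$:*

*(a) For every $13\le B\le n^{1/4}$, some $\mathcal D$ supported on $\{|z|\le B\}$ has $\Gamma_n(\mathcal D)\ge cB\sqrt{\ln n/n}$.*

*(b) Some compactly supported $\mathcal D$ with $\mathbb E|z|^2\ge1$ has $\Gamma_n(\mathcal D)\ge c\,(\mathbb E\|Z\|_2^2)^{1/2}\ln n/n$.*

Integrated over $\delta$, the confidence terms in our upper bounds contribute only $O(n^{-1/2})$. Thus neither $\sqrt{\ln n}$ in Theorems 1 and 2, nor $\ln n$ in the Frobenius form, can be replaced by a function of smaller order.

### 5.2 Complex Neurons Are the Borderline

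Consider a neuron with values in $\mathbb R^k$. A quaternion neuron has $k=4$, as does a pair of complex neurons with a joint activation. The classical volume argument (Dudley, 1969) excludes every rate $n^{-1/2}\operatorname{polylog}n$ when $k\ge3$.

**Proposition 1.** *Let $z$ be uniform on the unit ball of $\mathbb R^k$. For every sample $z_1,\dots,z_n$ there is a 1-Lipschitz $\sigma:\mathbb R^k\to\mathbb R^k$ that vanishes at $0,z_1,\dots,z_n$ and has $\mathbb E\|\sigma(z)\|_2\ge\frac12(2n+2)^{-1/k}$.*

*Proof.* Take $\sigma(z)=\operatorname{dist}(z,\{0,z_1,\dots,z_n\})\,e_1$. The balls of radius $(2n+2)^{-1/k}$ about these points have total probability at most $1/2$. ∎

### 5.3 Planar Projections of Empirical Measures

Let $W_1$ be the Wasserstein-1 distance. For $u,v\in\mathbb R^d$, write $\mu^{u,v}$ for the image of a measure $\mu$ under $x\mapsto(\langle u,x\rangle,\langle v,x\rangle)$.

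**Corollary 1.** *Let $\mu_n$ be the empirical measure of $n\ge2$ i.i.d. draws from a probability measure $\mu$ on $\mathbb R^d$. Then*

$$\mathbb E\sup_{\|u\|_2,\|v\|_2\le1}W_1(\mu^{u,v},\mu_n^{u,v})\le C\sqrt{\frac{\ln n}{n}}\int_0^\infty\sqrt{\mu(\|x\|_2>r)}\,dr.$$

The integral is finite under any moment of order greater than two. This improves the order $\ln n/\sqrt n$ of Boedihardjo (2024, Section 2), and the uniform measure on a square shows that the new rate is optimal.

## 6 Conclusions

The spectral bound for CVNNs already pays for learning a separate Lipschitz activation at every neuron. For that class we have determined the exact worst-case dependence on the sample size, for i.i.d. data and for bounded sequential data. No larger neuron admits the same bound. We have not optimized the constants, and we do not claim that the dependence of $R_{\mathcal A}$ on depth or on the ratios $r_i$ is optimal.

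## References

- M. Ajtai, J. Komlós, G. Tusnády (1984). On optimal matchings. *Combinatorica* 4.
- J.-Y. Audibert, O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. arXiv:1706.08498.
- A. Block, Y. Dagan, A. Rakhlin (2021). Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729.
- M. Boedihardjo (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
- Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- H. Chen, F. He, S. Lei, D. Tao (2021). Spectral complexity-scaled generalization bound of complex-valued neural networks. arXiv:2112.03467.
- R. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
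- Z. Karnin, E. Liberty (2015). Online PCA with spectral bounds. *COLT*.
- G. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- M. Mohri, A. Rostamizadeh, A. Talwalkar (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
- S. Parrott (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30.
- A. Rakhlin, K. Sridharan, A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.
- S. Scardapane, S. Van Vaerenbergh, A. Hussain, A. Uncini (2018). Complex-valued neural networks with non-parametric activation functions. arXiv:1802.08026.
- O. Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- M. Talagrand (1992). The Ajtai–Komlós–Tusnády matching theorem for general measures. *Probability in Banach Spaces* 8.
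- M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- C. Trabelsi et al. (2018). Deep complex networks. *ICLR*.
- X. Zhang, H. Zhou (2024). Generalization bounds and model complexity for Kolmogorov–Arnold networks. arXiv:2410.08026.

## Appendices

### A Proofs of the Lemmas

#### A.1 Proof of Lemma 1

Divide the input and output by $\sqrt n$, so that we work with ordinary Euclidean norms. Let $s_1\ge s_2\ge\cdots$ be the singular values of the rescaled $X$, and let $\mathcal E=\sum_j\ln_+(2s_j/\theta)$. Let $x_t$ be row $t$, and let $X_t$ be $X$ with all later rows set to zero.

*Selecting directions.* Start with $V=\mathbb C^d$. At time $t$, repeat the following while the restriction of $X_t$ to $V$ has spectral norm greater than $\theta$: record a unit vector $u\in V$ maximizing $\|X_tu\|_2$, and replace $V$ by $V\cap u^\perp$. Call the resulting subspace $V_t$.

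Let $u_1,\dots,u_N$ be the recorded orthonormal vectors, and $t_1\le\dots\le t_N$ their recording times. Put $w_i=X_{t_i}u_i/\|X_{t_i}u_i\|_2$. For $j>i$, maximality of $u_i$ gives $X_{t_i}u_j\perp w_i$. Since $w_i$ is supported on the first $t_i$ coordinates,

$$w_i^*Xu_j=0\quad\text{and}\quad w_i^*w_j=0\quad(j>i),\qquad w_i^*Xu_i>\theta.$$

Thus $U=(u_i)$ and $W=(w_i)$ have orthonormal columns, and $W^*XU$ is triangular. It follows that $\theta^N\le|\det W^*XU|\le\prod_{j\le N}s_j$, whence

$$N\ln2\le\sum_{j\le N}\ln(2s_j/\theta)\le\mathcal E.\tag{3}$$

*Completing the residual.* We build a matrix $E$ row by row, so that $\|E_t\|_\sigma\le\theta$ and row $t$ agrees with $x_t$ as a functional on $V_t$. Given $E_{t-1}$, the function

$$q(v)=\big(\theta^2\|v\|_2^2-\|E_{t-1}v\|_2^2\big)^{1/2}$$

is a seminorm. The subspaces decrease, so $E_{t-1}v=X_{t-1}v$ for $v\in V_t$. For such $v$,

$$|x_tv|^2=\|X_tv\|_2^2-\|X_{t-1}v\|_2^2\le q(v)^2.$$

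By Hahn–Banach, the restriction of $x_t$ to $V_t$ extends to a functional on $\mathbb C^d$ bounded in modulus by $q$. Taking it as row $t$ preserves $\|E_t\|_\sigma\le\theta$. All choices so far are made from semialgebraic families, so they can be made Borel in the rows already seen.

Put $G=(X-E)U$. Row $t$ of $X-E$ vanishes on $V_t$. Consequently $(X-E)a=GU^*a$, and $G_{ti}=0$ when $t_i>t$. Also $s_j(G)\le s_j+\theta$.

*The rule.* The seed is a geometric integer $m$ and a uniform point $c$ in the ball of radius 2 in $\mathbb C^m$, continued by zeros. Output $\hat y_t=\sum_{i:t_i\le t}G_{ti}c_i$. This uses only the first $t$ rows.

Suppose that $m=N$ and that $c-U^*a$ lies in the ellipsoid $\{v:\|v\|_2^2+\theta^{-2}\|Gv\|_2^2\le1\}$. Then

$$\|\hat y-Xa\|_2\le\|G(c-U^*a)\|_2+\|Ea\|_2\le2\theta.$$

The translated ellipsoid lies in the ball of radius 2. Comparing volumes, the event has probability

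$$2^{-N-1}4^{-N}\prod_{j\le N}\big(1+s_j(G)^2/\theta^2\big)^{-1}.$$

Since $1+(1+s/\theta)^2\le4\max\{1,2s/\theta\}^2$, this is at least $2^{-5N-1}e^{-2\mathcal E}$. Now apply (3). ∎

#### A.2 Proof of Lemma 2

Identify $\mathbb C$ with $\mathbb R^2$. Let $D$ be the closed unit disc and $Q=[-2,2]^2$.

*Reduction to Lebesgue measure.* Brenier's theorem (1991) gives a convex function whose gradient pushes the uniform law on $D$ to $\mu$. Hence there are sets $D_y\subset D$ of area $\pi\mu(\{y\})$, indexed by the support of $\mu$, such that $\langle u-u',y-y'\rangle\ge0$ for $u\in D_y$ and $u'\in D_{y'}$. In particular,

$$|(u+y)-(u'+y')|\ge|y-y'|.$$

The translates $D_y+y\subset Q$ are therefore disjoint, and $S(u+y)=y$ is 1-Lipschitz on their union. By Kirszbraun's extension theorem, followed by projection onto $D$, it extends to a 1-Lipschitz map $S:Q\to D$. For every Borel $f\ge0$,

$$\int f\,d\mu\le\frac1\pi\int_Qf(S(v))\,dv.$$

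Call $(S',\tau)$ a *pair* if $S':Q\to D$ is 1-Lipschitz and $\tau\in\mathrm{Lip}$. Set $\Psi(S',\tau)=(S',\tau\circ S')\in L^2(Q;\mathbb R^4)$. With unmarked norms in $L^2(Q)$, every pair satisfies

$$\|\sigma-\tau\|_{L^2(\mu)}\le\frac{\|\sigma\circ S-\tau\circ S'\|+\|S'-S\|}{\sqrt\pi}\le\|\Psi(S,\sigma)-\Psi(S',\tau)\|.\tag{4}$$

So it suffices to approximate pairs in a fixed Hilbert space.

*An ellipsoid.* Use the cosine basis of $L^2(Q;\mathbb R^4)$, ordered by the length of the frequency $\lambda\in\mathbb Z_{\ge0}^2$. Its $j$th element has $j\le C(1+|\lambda|^2)$. This is where dimension two is used. The function $\Psi(S,\sigma)$ and its weak gradient are bounded by absolute constants. Parseval's identity then shows that its coefficients $c=(c_j)_{j\ge1}$ satisfy $\sum_jjc_j^2\le C_0$, for an absolute $C_0\ge16$.

Let $T(m)=\sum_{j>m}c_j^2$, and let $m_p$ be the least $m\ge0$ with $T(m)\le4^{-p}$. Then

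$$\sum_{p\ge0}4^{-p}m_p=\sum_{m\ge0}\ \sum_{p\ge0:\,4^{-p}<T(m)}4^{-p}\le\frac43\sum_{m\ge0}T(m)\le\frac43C_0.\tag{5}$$

*Successive approximation.* For each $m$, fix a 1-net $\mathcal N_m$ of the ball of radius $\sqrt{C_0}$ in $\mathbb R^m$, with at most $(3\sqrt{C_0})^m$ points. We claim that there are $g_i\in\mathcal N_{m_i}$ for which $c^{(p)}=\sum_{i=0}^p2^{-i}g_i$ satisfies $\|c-c^{(p)}\|_2\le2^{1-p}$ for all $p\ge0$.

Start from $c^{(-1)}=0$. At step $p$, the residual $c-c^{(p-1)}$ has norm at most $\sqrt{C_0}\,2^{-p}$. Its first $m_p$ coordinates are thus within $2^{-p}$ of some $2^{-p}g_p$. Its remaining coordinates are those of $c$, because the $m_i$ are nondecreasing, and they have norm at most $2^{-p}$. This proves the claim.

*The measure.* Draw a geometric $p$, then $p+1$ geometric dimensions, then uniform points $g_0,\dots,g_p$ from the corresponding nets. If some pair has coefficient vector within $2^{1-p}$ of $\sum_i2^{-i}g_i$, return the activation $\tau$ of one such pair, fixed in advance. Otherwise return zero. Let $\nu$ be the law of the result. It depends on neither $\sigma$ nor $\mu$.

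For a given $p$, the draw reproduces the approximation above with probability at least $\exp(-C\sum_{i\le p}(m_i+1))$. In that case (4) gives $\|\sigma-\tau\|_{L^2(\mu)}\le2^{2-p}$. Hence $h_p\le C\sum_{i\le p+2}(m_i+1)$, and (5) finishes the proof. ∎

#### A.3 Proof of Lemma 3

We need two properties of $\mathcal E$. Since $\sum_{p\ge0}4^{-p}\ln_+(2^{p+1}s)\le Cs^2$,

$$\sum_{p\ge0}4^{-p}\mathcal E(X,2^{-p})\le C|X|_n^2.\tag{6}$$

Weyl's inequality gives $s_{2j}(\hat X)\le s_{2j-1}(\hat X)\le2\max\{s_j(X),s_j(\hat X-X)\}$. Using $\ln_+x\le x^2$, we obtain

$$\mathcal E(\hat X,\theta)\le2\mathcal E(2X,\theta)+32\,\theta^{-2}|\hat X-X|_n^2.\tag{7}$$

*The rule.* Draw $L-1$ geometrically. For each layer $i\le L$, draw geometric integers $u_i$ and $m_i$. For each $j\le m_i$, draw a geometric $p_{ij}$, an activation $\tau_{ij}\sim\nu$, and a seed for Lemma 1. All draws are independent.

Set $\hat X_0=Z$. Let $\hat y_{ij}$ be the output of Lemma 1 on $\hat X_{i-1}$ with $\theta=2^{-p_{ij}}$; it is zero if $\hat X_{i-1}$ has no columns. Column $j$ of $\hat X_i$ is $4^{p_{ij}-u_i}\tau_{ij}(\hat y_{ij})$, with $\tau_{ij}$ applied entrywise. Finally, each column of $\hat X_L$ draws a uniform position in $\{1,\dots,d_Y\}$ and is added to that column of the output. This defines an online rule $\Pi$.

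*A successful draw.* Fix a normalized network and $Z$. Let $X_i$ be the true output matrix of layer $i$, with $X_0=Z$. Its rows have norm at most 1. Write $a_{ij}^\top$ for row $j$ of $A_i$. Zero rows give zero columns and will always be discarded. For each other row, choose the integer $q_{ij}\ge0$ with

$$\beta_{ij}/4<\|a_{ij}\|_2\le\beta_{ij}:=4^{-q_{ij}}.$$

Then $\sum_j\beta_{ij}\le4r_i$. Put $\tilde\sigma_{ij}(v)=\sigma_{ij}(\beta_{ij}v)/\beta_{ij}$, which belongs to $\mathrm{Lip}$. Let $\mu_{ij}$ be the empirical law of the entries of $X_{i-1}a_{ij}/\beta_{ij}$, which lie in the unit disc.

Put $\alpha_i=r_i^{2/3}/\sum_mr_m^{2/3}$, and let $v_i$ be the least integer with $2^{v_i}\ge6\sqrt{r_i}/\alpha_i$. Then $v_i\ge0$ and $4^{v_i}\le144\,r_i/\alpha_i^2$. None of these objects depends on the accuracy.

For accuracy $2^{-k}$, set $u_i=k+v_i$. Retain the neurons with $q_{ij}\le u_i$, and for these set $p_{ij}=u_i-q_{ij}$. We require the rule to draw the true depth, these $u_i$, the numbers of retained neurons, these $p_{ij}$ in a fixed order, and the correct output positions. Identify the simulated neurons with the retained ones, and pad $\hat X_i$ with zero columns at the others. Padding does not change $\mathcal E$. For each retained neuron, we also require

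$$|\hat y_{ij}-\hat X_{i-1}a_{ij}/\beta_{ij}|_n\le2\cdot2^{-p_{ij}},\qquad\|\tau_{ij}-\tilde\sigma_{ij}\|_{L^2(\mu_{ij})}\le2^{-p_{ij}}.\tag{8}$$

*Its error.* In a retained column, first replace $\tilde\sigma_{ij}$ by $\tau_{ij}$ at the true inputs, then use that $\tau_{ij}$ is 1-Lipschitz. Since $\beta_{ij}2^{-p_{ij}}=2^{-u_i}\sqrt{\beta_{ij}}$, the error of this column is at most

$$|(X_{i-1}-\hat X_{i-1})a_{ij}|_n+3\cdot2^{-u_i}\sqrt{\beta_{ij}}.$$

A discarded nonzero column has error at most $\beta_{ij}\le2^{-u_i}\sqrt{\beta_{ij}}$. By Minkowski's inequality and $\|A_i\|_\sigma=1$,

$$|X_i-\hat X_i|_n\le|X_{i-1}-\hat X_{i-1}|_n+6\cdot2^{-u_i}\sqrt{r_i}\le|X_{i-1}-\hat X_{i-1}|_n+\alpha_i2^{-k}.$$

Success in the first $i$ layers therefore implies $|X_i-\hat X_i|_n\le2^{-k}$.

*Its probability.* Condition on the required integers and on any successful seeds in the layers before $i$. The events (8) in layer $i$ are then independent. Apply Lemmas 1 and 2, and use (7) to pass from $\hat X_{i-1}$ to $X_{i-1}$. The resulting lower bounds do not depend on the earlier seeds, so they multiply across layers. Including the cost of the integers and positions,

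$$H_k\le C\sum_i\Big[u_i+1+\sum_{j\text{ retained}}\Big(\kappa^2+p_{ij}+h_{p_{ij}}(\tilde\sigma_{ij},\mu_{ij})+\mathcal E(2X_{i-1},2^{-p_{ij}})+4^{p_{ij}-k}\Big)\Big].$$

Multiply by $4^{-k}$ and sum over $k\ge0$. For a fixed neuron, $4^{-k}=4^{v_i}\beta_{ij}4^{-p_{ij}}$, and $p_{ij}$ takes each nonnegative value at most once. By Lemma 2 and (6), the first four inner terms contribute at most $C\kappa^24^{v_i}\beta_{ij}$. The fifth equals $4^{v_i}\beta_{ij}$ for every $k$, so its contribution obeys the same bound. Also $\sum_k4^{-k}(u_i+1)\le C4^{v_i}$. Thus

$$\sum_k4^{-k}H_k\le C\kappa^2\sum_i4^{v_i}r_i\le C\kappa^2\sum_i\frac{r_i^2}{\alpha_i^2}=C\kappa^2R_{\mathcal A}^2.\qquad∎$$

#### A.4 Proof of Lemma 4

Put $\epsilon_k=M2^{-k}$. For $k\ge1$, define a rule $\Pi_k$ as follows. With probability $1/2$ it returns zero. Otherwise it draws a geometric $m$ and returns $2^m\epsilon_k\Pi(Z/B)$. For a seed $\omega$, let $f_k(\omega)\in\mathbb R^n$ have entries $g(\Pi_k(Z)_t,y_t)$. Set $f_0=0$. For each fixed seed, entry $t$ is $\mathcal G_{t-1}$-measurable.

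*One event for all networks.* Fix seeds $\omega,\omega'$, and put $\Delta=f_k(\omega)-f_{k-1}(\omega')$ and

$$U_k=\frac{\langle\xi,\Delta\rangle_+}{3\epsilon_k\sqrt n}\,\mathbf 1\{|\Delta|_n\le3\epsilon_k\}.$$

Successive conditioning gives $\mathbb E\exp(\lambda\langle\xi,\Delta\rangle-\lambda^2\|\Delta\|_2^2/2)\le1$ for every real $\lambda$. Hence $\mathbb P(U_k\ge x)\le e^{-x^2/2}$ for $x>0$, and $\mathbb Ee^{U_k^2/4}\le2$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\mathbb E_{\omega,\omega'}e^{U_k^2/4}\le2^{k+1}/\delta\quad\text{for all }k\ge1,\tag{9}$$

where the two seeds are independent. Fix an outcome satisfying (9), and any network.

*Normalization.* Increase $\rho_L$ by a factor less than 2, so that $\Lambda=B\prod_i\rho_i\|A_i\|_\sigma$ equals $M2^{-k_0}$ for some $k_0\in\mathbb Z$. Let $\Lambda_i=B\prod_{m\le i}\rho_m\|A_m\|_\sigma$. The matrices $A_i/\|A_i\|_\sigma$ and the activations $v\mapsto\sigma_{ij}(\Lambda_{i-1}\|A_i\|_\sigma v)/\Lambda_i$ form a normalized network $\tilde{\mathcal A}$. In terms of the original $R_{\mathcal A}$,

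$$F_{\mathcal A}(z)=\Lambda F_{\tilde{\mathcal A}}(z/B),\qquad\Lambda R_{\tilde{\mathcal A}}\le2BR_{\mathcal A}.$$

Let $H_m$ be as in Lemma 3 for $\tilde{\mathcal A}$ and $Z/B$.

*Chaining.* Let $f$ have entries $g(F_{\mathcal A}(z_t),y_t)$, and put $\Omega_k=\{\omega:|f_k(\omega)-f|_n\le\epsilon_k\}$. Every seed belongs to $\Omega_0$. For $1\le k<k_0$ the zero output succeeds, because $\|F_{\mathcal A}(z_t)\|_2\le\Lambda\le\epsilon_k$. For the remaining $k$, consider the draw $m=k-k_0$. We conclude that $\Omega_k$ has probability at least $\frac12e^{-b_k}$, where

$$b_k=\begin{cases}H_{k-k_0}+k-k_0+1,&k\ge\max\{1,k_0\},\\0,&\text{otherwise.}\end{cases}$$

Lemma 3 and $R_{\tilde{\mathcal A}}\ge1$ give

$$\sum_k\epsilon_k^2b_k\le C\kappa^2B^2R_{\mathcal A}^2.\tag{10}$$

Let $\bar f_k$ be the average of $f_k$ over $\Omega_k$. On $\Omega_k\times\Omega_{k-1}$ we have $|\Delta|_n\le3\epsilon_k$. Restricting (9) to this set and applying Jensen's inequality,

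$$\langle\xi,\bar f_k-\bar f_{k-1}\rangle\le6\epsilon_k\sqrt{n\big(b_k+b_{k-1}+\ln(2^{k+3}/\delta)\big)}.$$

Sum over $1\le k\le K=\lceil\log_2(2n)\rceil$. The remainder satisfies $\langle\xi,f-\bar f_K\rangle\le n\epsilon_K\le M$. By Cauchy–Schwarz,

$$\langle\xi,f\rangle\le C\Big(nK\sum_k\epsilon_k^2b_k\Big)^{1/2}+CM\sqrt{n\ln(2/\delta)}.$$

Now use (10). ∎

### B Proof of Theorem 1 and Corollary 1

Fix the sample, and let $\xi_t$ be independent uniform signs. We claim that for every real Borel $g$ that is 1-Lipschitz in its first argument, bounded or not,

$$\mathbb E_\xi\sup_{R_{\mathcal A}\le R}\sum_t\xi_t\,g(F_{\mathcal A}(z_t),y_t)\le C\kappa R\,\gamma(Z)\sqrt{\ln n}.\tag{11}$$

Subtracting $g(0,y)$ does not change the left side, so assume $g(0,y)=0$. Points with $z_t=0$ then contribute nothing. For $j\in\mathbb Z$, consider the $n_j$ points with $2^{j-1}<\|z_t\|_2\le2^j$. On these, $\|F_{\mathcal A}(z_t)\|_2\le R2^j$, so clipping $g$ to $[-R2^j,R2^j]$ changes nothing.

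Apply Lemma 4 to each nonempty group, with $B=2^j$ and $M=R2^j$, and integrate its tail bound. The group contributes at most $C\kappa R2^j\sqrt{n_j\ln(2n)}$. Since

$$2^j\sqrt{n_j}\le4\int_{2^{j-2}}^{2^{j-1}}\sqrt{\#\{t:\|z_t\|_2>r\}}\,dr,$$

summing over $j$ proves (11).

For a class with values in $[0,M]$, with probability at least $1-\delta$, every generalization gap is at most twice the empirical Rademacher complexity plus $3M\sqrt{\ln(2/\delta)/(2n)}$ (Mohri et al., 2018, Theorem 3.3). For $g=l$, that complexity is the left side of (11) divided by $n$. Together with (2), this proves Theorem 1. ∎

For Corollary 1, assume that the integral is finite. By Kantorovich duality, the supremum is the largest deviation between the $\mu$-mean and the $\mu_n$-mean of the functions

$$x\mapsto f\big((u+\mathrm iv)^\top x\big),\qquad f\in\mathrm{Lip}\text{ real-valued}.$$

Each is computed by one neuron with $R_{\mathcal A}\le\sqrt2$. By symmetrization, the expected supremum is at most twice the expected Rademacher complexity. Apply (11) with $g(v,y)=\operatorname{Re}v$. Finally, Jensen's inequality gives $\mathbb E\gamma(Z)\le\sqrt n\int_0^\infty\sqrt{\mu(\|x\|_2>r)}\,dr$. ∎

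### C Generalization of Sequential Data

We prove Theorem 2. Write $x_t=(z_t,y_t)$ and $\ell_{\mathcal A}(z,y)=l(F_{\mathcal A}(z),y)$. Enlarge the probability space by independent uniform variables $\eta_t\in[0,1]$ and uniform signs $\xi_t$, all independent of $\mathcal F_n$. Use $\eta_t$ to sample $x_t'$ from $P_t$. Then $x_t'$ has conditional law $P_t$ given $\mathcal F_n$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $(\eta_s,\xi_s)_{s\le t}$. Given $\mathcal H_{t-1}$, the points $x_t,x_t'$ are independent and identically distributed. Define $(w_t,w_t')=(x_t',x_t)$ if $\xi_t=1$, and $(w_t,w_t')=(x_t,x_t')$ otherwise.

Let $\mathcal G_{t-1}$ be generated by $\mathcal H_{t-1},w_t,w_t'$, and let $\mathcal G_n=\mathcal H_n$. Then $\mathcal G_{t-1}\subset\mathcal H_t\subset\mathcal G_t$. Conditional exchangeability of $x_t,x_t'$ shows that $\xi_t$ is independent of $\mathcal G_{t-1}$. Moreover,

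$$\ell_{\mathcal A}(x_t')-\ell_{\mathcal A}(x_t)=\xi_t\big(\ell_{\mathcal A}(w_t)-\ell_{\mathcal A}(w_t')\big).$$

Put $\phi(\mathcal A)=C_1\kappa BR_{\mathcal A}\sqrt{n\ln(2n)}$, and define

$$\Phi=\sup_{\mathcal A}\Big[\sum_t\Big(\int\ell_{\mathcal A}\,dP_t-\ell_{\mathcal A}(x_t)\Big)-2\phi(\mathcal A)\Big]_+,$$

$$\Phi_1=\sup_{\mathcal A}\Big[\sum_t\xi_t\ell_{\mathcal A}(w_t)-\phi(\mathcal A)\Big]_+,\qquad\Phi_2=\sup_{\mathcal A}\Big[-\sum_t\xi_t\ell_{\mathcal A}(w_t')-\phi(\mathcal A)\Big]_+.$$

Moving the supremum inside the conditional expectation gives $\Phi\le\mathbb E[\Phi_1+\Phi_2\mid\mathcal F_n]$.

Let $s^2=C_1^2M^2n$. Lemma 4, applied with $g=\pm l$, gives $\mathbb P(\Phi_i>x)\le2e^{-x^2/s^2}$ for $i=1,2$. Hence $\mathbb Ee^{\Phi_i^2/(2s^2)}\le3$. By convexity, $\mathbb Ee^{\Phi^2/(8s^2)}\le3$. Markov's inequality yields $\Phi\le s\sqrt{8\ln(3/\delta)}$ with probability at least $1-\delta$. Divide by $n$. ∎

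### D Proof of Theorem 3

We use the theorem of Ajtai, Komlós and Tusnády (1984): if $U$ is uniform on a unit square and $\hat U$ is the empirical measure of $m$ independent draws, then $\mathbb EW_1(U,\hat U)\ge c\sqrt{\ln m/m}$.

List the squares $4(a+\mathrm ib)+[0,1]^2$, for integers $a,b\ge1$, as $Q_1,Q_2,\dots$ in order of $\max\{a,b\}$. They are at distance at least 3 from each other and from the origin, and $|z|\le13\sqrt j$ on $Q_j$. Let $U_j$ be uniform on $Q_j$. Consider a mixture $\mathcal D=\sum_{j\le J}p_jU_j$ with $np_j\ge\sqrt n/2$ for all $j$.

Let $N_j$ be the number of sample points in $Q_j$, and $\hat U_j$ their empirical measure. By Kantorovich duality, choose a real 1-Lipschitz function $f_j$ on $Q_j$ with

$$\int f_j\,d(U_j-\hat U_j)=W_1(U_j,\hat U_j),\qquad\int f_j\,dU_j=\tfrac32.$$

If $N_j=0$, take $f_j=3/2$. All values lie in $[0,3]$, since $Q_j$ has diameter $\sqrt2$.

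By the separation of the squares, these functions and the value 0 at the origin define a single 1-Lipschitz function. Extend it to a real-valued $\sigma\in\mathrm{Lip}$. The loss equals $\sigma(z)$ on the support of $\mathcal D$, so the generalization gap is

$$\frac32-\sum_{j:N_j>0}\frac{N_j}{n}\int f_j\,d\hat U_j=\sum_{j:N_j>0}\frac{N_j}{n}W_1(U_j,\hat U_j).$$

For large $n$, Chebyshev's inequality gives $\mathbb P(N_j\ge np_j/2)\ge1/2$. Conditionally on $N_j$, the points in $Q_j$ are independent and uniform. Therefore

$$\Gamma_n(\mathcal D)\ge c\sqrt{\frac{\ln n}{n}}\sum_{j\le J}\sqrt{p_j}.\tag{12}$$

For (a), take $J=\lfloor(B/13)^2\rfloor$ and $p_j=1/J$. Then $np_j\ge\sqrt n$, the support lies in $\{|z|\le B\}$, and $\sum_j\sqrt{p_j}=\sqrt J\ge cB$.

For (b), take $J=\lfloor n^{1/4}\rfloor$ and $p_j$ proportional to $j^{-2}$. Then $\frac12j^{-2}\le p_j\le j^{-2}$, so $np_j\ge\sqrt n/2$. Moreover,

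$$\sum_j\sqrt{p_j}\ge c\ln n,\qquad1\le\mathbb E|z|^2\le169\sum_{j\le J}\frac1j\le C\ln n.$$

By (12),

$$\Gamma_n(\mathcal D)\ge c\,\frac{(\ln n)^{3/2}}{\sqrt n}\ge c\,\frac{(\mathbb E\|Z\|_2^2)^{1/2}\ln n}{n}.\qquad∎$$
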